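# Uniform Convergence for Time-Varying Vector Moving Average (∞) Models: A Short Proof and an Application

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel estimation of time-varying dynamic models rests on uniform convergence rates for weighted sample means and autocovariances. Yan, Gao and Peng (2020) obtain these rates for time-varying vector moving average (VMA) processes with martingale difference innovations. This paper gives a short proof of their theorem, under the same moment and rate conditions, using summation by parts and Markov's inequality. The proof needs no Beveridge–Nelson decomposition, covering argument, or quoted concentration inequality. It also gives more: the weights may be random and discontinuous, and the coefficients may have unbounded variation in time. As an application, we derive the estimation theory for time-varying vector autoregressions (VARs) and supply a missing bias term.

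**Keywords:** Linear Process; Martingale Difference; Uniform Convergence

## 1 Introduction

Time-varying VAR and VARMA models allow the relations among economic variables to change gradually. Their kernel estimators are functions of locally weighted first and second moments, so these moments must be controlled at all points in time at once. Yan, Gao and Peng (2020, hereafter YGP) do this for a general VMA(∞) class. Their Theorem 2.1 is the main general result of that paper, and their VAR theory is built on it.

YGP follow Phillips and Solo (1992) in using the decomposition of Beveridge and Nelson (1981, hereafter BN). Their proof, including Lemmas B.3, B.5 and B.6, decomposes the process, then its products, and then the conditional variances of those products. It also uses three covering arguments and four truncations, each truncation being followed by the inequality of Freedman (1975). The theory is developed further in Yan, Gao and Peng (2021, 2022). Our comparison is with the 2020 text, as we have not examined the proofs of the 2022 paper.

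Truncation and covering remain in use in later work on related models (Gao, Peng and Yan, 2023; Gao, Liu and Peng, 2026). Other uniform results assume mixing (Hansen, 2008; Matsuoka and Torrent, 2026), independent innovations (Dahlhaus and Polonik, 2009; Zhang and Wu, 2012), or sub-Weibull tails (Mendes and Lopes, 2023). None of these is assumed here.

Our approach removes the weights first. Summation by parts reduces the theorem to a bound on unweighted sums over short intervals. Each lag, or pair of lags, then contributes a martingale, and one elementary estimate handles all these martingales together. The longest part of YGP's proof concerns the conditional variances of cross products. Here they are bounded by interval sums of $\|\epsilon_t\|^2$, to which the same estimate applies.

The devices we combine are known. The closest precedent is Zhang and Wu (2012), who use summation by parts with a lag-by-lag martingale decomposition. Termwise treatment of sample autocovariances under martingale assumptions goes back at least to Hannan and Heyde (1972). Dahlhaus and Polonik (2009) study uniformity over classes of bounded variation, and maxima of interval sums are familiar in multiscale regression (e.g., Grasmair, Li and Munk, 2015). The product in the proof of Lemma A.2 is a variant of those of Catoni (2012) and Wang and Ramdas (2022, Section 10.5).

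We make two contributions. First, we prove YGP's Theorem 2.1 in full from two short lemmas, in a form that covers all weights simultaneously. Second, we use random weights to avoid the long residual calculation in their VAR theory.

Section 2 states the main theorem, Section 3 treats the VAR, and Section 4 concludes. Appendix A lists the preliminary lemmas and proves the theorems. Appendix B proves the lemmas.

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $M$ is a constant that may change from line to line. The symbols $\otimes$, vec and vech have their usual meanings, and m.d.s. abbreviates martingale difference sequence. For a kernel $K$, put $\tilde c_2=\int u^2K(u)\,du$ and $\tilde v_0=\int K^2(u)\,du$. For a sequence of matrices $W=(W_1,\dots,W_T)$, put

$$\mathrm{TV}(W)=\|W_T\|+\sum_{t=1}^{T-1}\|W_{t+1}-W_t\|.$$

## 2 Uniform Convergence for Time-Varying VMA(∞)

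### 2.1 Model and Assumptions

The model is

$$x_t=\mu_t+\sum_{j=0}^{\infty}B_{j,t}\epsilon_{t-j},\qquad t\ge1, \tag{2.1}$$

where $\mu_t$ and $B_{j,t}$ are deterministic and may depend on $T$. The innovations have fixed dimension $d$. The dimension of $x_t$ is also fixed, but may differ from $d$.

**Assumption 1.** With $b_j=\sup_t\|B_{j,t}\|$, we have $\sup_t\|\mu_t\|+\sum_{j\ge0}(1+j)b_j\le M$.

**Assumption 2.** With $\mathcal F_t=\sigma(\epsilon_s:s\le t)$, we have $E(\epsilon_t|\mathcal F_{t-1})=0$ and $E(\epsilon_t\epsilon_t^\top|\mathcal F_{t-1})=I_d$ for all $t\in\mathbb Z$. For some $\delta>2$, $\sup_{t\ge1}E\|\epsilon_t\|^\delta<\infty$.

Assumption 2 is that of YGP. Assumption 1 is weaker than theirs, which bounds $\sum_j j\|B_{j,t}\|$, $\sum_t\sum_j j\|B_{j,t+1}-B_{j,t}\|$ and $\sum_t\|\mu_{t+1}-\mu_t\|$. Indeed,

$$b_j\le\|B_{j,1}\|+\sum_t\|B_{j,t+1}-B_{j,t}\|,$$

and likewise for $\mu_t$. Boundedness of $B_{0,t}$ is implicit in YGP: their Lemma B.5 uses it, and the example $x_t=t\epsilon_t$ shows that it cannot be omitted.

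### 2.2 The Main Result

**Theorem 2.1.** *Let Assumptions 1 and 2 hold, and let $d_T>0$ be deterministic. Consider either of the following cases.*

1. *$y_t=x_t-Ex_t$, and $T^{2/\delta}d_T\log T\to0$.*
2. *$y_t=x_tx_{t+p}^\top-E(x_tx_{t+p}^\top)$ for a fixed integer $p\ge0$, $T^{4/\delta}d_T\log T\to0$, and $\kappa:=\sup_{t\ge1}E(\|\epsilon_t\|^4|\mathcal F_{t-1})<\infty$ almost surely.*

*Then there are random variables $R_T=O_P(\sqrt{d_T\log T})$ such that, simultaneously for all conformable matrices $W_1,\dots,W_T$,*

$$\Big\|\sum_{t=1}^TW_ty_t\Big\|\le\Big(\sum_{t=1}^T\|W_t\|+\frac{\mathrm{TV}(W)}{d_T}\Big)R_T. \tag{2.2}$$

*In particular, suppose that $d_T=\sup_{\tau\in[a,b],\,t}\|W_{T,t}(\tau)\|$ for deterministic weights satisfying*

$$\sup_{\tau\in[a,b]}\sum_{t=1}^T\|W_{T,t}(\tau)\|=O(1),\qquad \sup_{\tau\in[a,b]}\sum_{t=1}^{T-1}\|W_{T,t+1}(\tau)-W_{T,t}(\tau)\|=O(d_T).$$

*Then, in both cases,*

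$$\sup_{\tau\in[a,b]}\Big\|\sum_{t=1}^TW_{T,t}(\tau)y_t\Big\|=O_P\big(\sqrt{d_T\log T}\big). \tag{2.3}$$

Statement (2.3) comprises both parts of YGP's Theorem 2.1, without their Lipschitz condition in $\tau$. The bound $\kappa$ may be random, and the innovations before date 1 need only two moments. Since (2.2) holds path by path, its weights may depend on the whole sample.

**Remark 2.1.** The proof uses only bounds that survive a forward shift of the time origin. The theorem therefore applies to any deterministic stretch of consecutive observations whose length diverges, with that length in place of $T$.

## 3 Time-Varying VAR

We now apply (2.2) to the model

$$x_t=A(\tau_t)z_{t-1}+\eta_t,\qquad \eta_t=\omega(\tau_t)\epsilon_t,\qquad \tau_t=t/T. \tag{3.1}$$

Here $z_{t-1}=(1,x_{t-1}^\top,\dots,x_{t-p}^\top)^\top$, $A=(a,A_1,\dots,A_p)$, and $x_t\in\mathbb R^d$ is the causal solution. The following conditions are those of YGP.

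**Assumption 3.** The functions $A$ and $\omega$ are twice continuously differentiable on $[0,1]$ and keep their values at zero for $\tau<0$. For each $\tau\in[0,1]$, the matrix $\Omega(\tau)=\omega(\tau)\omega(\tau)^\top$ is positive definite, and $\det(I_d-\sum_jA_j(\tau)u^j)\ne0$ for complex $|u|\le1$.

**Assumption 4.** The kernel $K$ is a symmetric probability density, Lipschitz on $[-1,1]$ and zero elsewhere. The bandwidth satisfies $h\to0$ and $T^{1-4/\delta}h/\log T\to\infty$.

With $w_t(\tau)=K((\tau_t-\tau)/h)/(Th)$, the estimators are

$$\widehat\Sigma(\tau)=\sum_tw_t(\tau)z_{t-1}z_{t-1}^\top,\qquad \widehat A(\tau)=\sum_tw_t(\tau)x_tz_{t-1}^\top\widehat\Sigma^{-1}(\tau),\qquad \widehat\Omega(\tau)=\frac{\sum_tw_t(\tau)\widehat\eta_t\widehat\eta_t^\top}{\sum_tw_t(\tau)},$$

where $\widehat\eta_t=x_t-\widehat A(\tau_t)z_{t-1}$. Let $\Sigma(\tau)$ be the value of $E(z_{t-1}z_{t-1}^\top)$ when the coefficients of (3.1) are frozen at $\tau$, and put

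$$\beta(\tau)=\tilde c_2\Big\{\tfrac12A''(\tau)+A'(\tau)\Sigma'(\tau)\Sigma^{-1}(\tau)\Big\}. \tag{3.2}$$

The matrices $V(\tau)$ and $\widehat V(\tau)$ below are YGP's, and are recalled in Appendix A.1.

**Theorem 3.1.** *Let Assumptions 2–4 hold, and let $\kappa<\infty$ almost surely.*

1. *$\sup_{\tau\in[h,1-h]}\|\widehat A(\tau)-A(\tau)\|=O_P\big(h^2+\sqrt{\log T/(Th)}\big)$.*

2. *Suppose also that the third and fourth moments of $\epsilon_t$ given $\mathcal F_{t-1}$ are nonrandom. Fix $\tau\in(0,1)$ at which the limit defining $V(\tau)$ exists. Then*

$$\sqrt{Th}\left\{\begin{pmatrix}\mathrm{vec}\big(\widehat A(\tau)-A(\tau)-h^2\beta(\tau)\big)\\ \mathrm{vech}\big(\widehat\Omega(\tau)-\Omega(\tau)-\frac12h^2\tilde c_2\Omega''(\tau)\big)\end{pmatrix}+o_P(h^2)\right\}\to_DN(0,V(\tau)).$$

3. *Under the conditions of part 2, $\widehat V(\tau)\to_PV(\tau)$.*

This is YGP's Theorem 3.1 with the centring corrected in two ways. First, we keep the remainder $o_P(h^2)$, which also appears in their proof and can be dropped when $Th^5=O(1)$. Second, their statement omits the second term of (3.2).

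To see that this term is needed, take $d=p=1$ and $x_t=\tau_t+\epsilon_t$, with independent standard normal errors. Then $A''=0$, whereas $\beta(\tau)=\tilde c_2(-\tau,1)$. For $h=T^{-1/5}$, the uncorrected statistic therefore has a limit with nonzero mean. Extra bias of this kind is known for local constant estimators (Kristensen and Lee, 2019). Yan, Gao and Peng (2021) use a local linear estimator instead.

## 4 Conclusion

The uniform convergence theorem for time-varying VMA(∞) processes follows from a bound on unweighted sums over short intervals, which can be proved one lag at a time. The resulting inequality allows random weights, so it also controls the effect of estimated residuals in a time-varying VAR. Extensions to growing dimension or lag order would require tracking the constants in Lemma A.2, which we have not attempted.

## Appendix A

Theorem 2.1 needs only Lemmas A.1 and A.2. Lemmas A.3 and A.4 serve the VAR application.

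### A.1 Notation

Given an integer $n\ge1$ and matrices $y_1,\dots,y_T$, define the seminorm

$$[y]=\max_I\Big\|\sum_{t\in I}y_t\Big\|,$$

where $I$ ranges over the intervals of $\{1,\dots,T\}$ with at most $n$ elements.

For Section 3, write $N=Th$, fix $\tau$, and suppress it where possible. Put

$$f_t=(\Sigma^{-1}z_{t-1})\otimes\eta_t,\qquad g_t=\mathrm{vech}(\eta_t\eta_t^\top),\qquad \zeta_t=\begin{pmatrix}f_t\\ g_t-Eg_t\end{pmatrix},\qquad V=\lim_{T\to\infty}N\sum_tw_t^2E(\zeta_t\zeta_t^\top).$$

Define $\widehat f_t$ and $\widehat g_t$ in the same way from $\widehat\Sigma$ and $\widehat\eta_t$. The symmetric matrix $\widehat V$ has blocks

$$\widehat V_{11}=\tilde v_0\widehat\Sigma^{-1}\otimes\widehat\Omega,\qquad \widehat V_{21}=N\sum_tw_t^2\widehat g_t\widehat f_t^\top,\qquad \widehat V_{22}=N\sum_tw_t^2\widehat g_t\widehat g_t^\top-\tilde v_0\,\mathrm{vech}(\widehat\Omega)\,\mathrm{vech}(\widehat\Omega)^\top.$$

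### A.2 Preliminary Lemmas

**Lemma A.1.** *For any conformable sequences $W$ and $y$,*

$$\Big\|\sum_{t=1}^TW_ty_t\Big\|\le\Big(\frac1n\sum_{t=1}^T\|W_t\|+\mathrm{TV}(W)\Big)[y].$$

**Lemma A.2.** *Let $n=n_T$ and $\lambda=\sqrt{(\log T)/n}$. Consider a family of $O(T^2)$ m.d.s. $(\xi_t,\mathcal G_t)_{t\le T}$ of matrices of fixed size, each with its own filtration. Suppose that $v_t=E(\|\xi_t\|^2|\mathcal G_{t-1})$ is finite almost surely, and that*

$$\lambda\max_{\xi,\,t}\|\xi_t\|\to_P0,\qquad \max_\xi\,[v]=O_P(n).$$

*Then $\max_\xi[\xi]=O_P(\sqrt{n\log T})$.*

**Lemma A.3.** *Under Assumptions 2–4, the following hold for large $T$.*

1. *The process $(z_{t-1}^\top,\eta_t^\top)^\top$ has the form (2.1) and satisfies Assumption 1.*
2. *Uniformly in $t$, $E(z_{t-1}z_{t-1}^\top)=\Sigma(\tau_t)+O(1/T)$. The function $\Sigma$ is continuously differentiable and positive definite on $[0,1]$.*
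3. *For fixed $\tau$, $\sum_tw_t(\tau)\|z_{t-1}\|^\delta=O_P(1)$.*

**Lemma A.4.** *Let $(X_{T,t},\mathcal F_t)$ be a square-integrable array of vector martingale differences. Suppose that $\sum_tE(X_{T,t}X_{T,t}^\top|\mathcal F_{t-1})\to_PV$ for a constant matrix $V$, and that $\sum_tE(\|X_{T,t}\|^q|\mathcal F_{t-1})\to_P0$ for some $q>2$. Then $\sum_tX_{T,t}\to_DN(0,V)$ and $\sum_tX_{T,t}X_{T,t}^\top\to_PV$.*

Lemma A.4 is Corollary 3.1 and Theorem 2.23 of Hall and Heyde (1980), applied to linear combinations.

### A.3 Proofs of the Main Results

**Proof of Theorem 2.1.** Take $n=\lceil1/d_T\rceil$, so that $nd_T\to1$, and set $p=0$ in case 1. By Lemma A.1, inequality (2.2) holds with $R_T=d_T[y]$. It therefore suffices to prove

$$[y]=O_P\big(\sqrt{n\log T}\big). \tag{A.1}$$

We first discard the innovations before date 1. Put $e_s=\epsilon_s$ for $s\ge1$ and $e_s=0$ otherwise. Replacing $\epsilon$ by $e$ changes $x_t$ by at most $\sqrt d\sum_{j\ge t}b_j$ in $L^2$. These bounds sum over $t$ to $\sqrt d\sum_jjb_j=O(1)$. Both versions of $x_t$ are bounded in $L^2$, so by the Cauchy–Schwarz inequality the changes in $y_t$ have $L^1$ norms summing to $O(1)$. Thus $[y]$ changes by $O_P(1)$, and we may assume that

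$$x_t=\mu_t+u_t,\qquad u_t=\sum_{0\le j<T+p}b_jC_{j,t}e_{t-j},\qquad \|C_{j,t}\|\le1,\qquad t\le T+p.$$

Let $e^*=\max_{s\le T+p}\|e_s\|$. Since $E(e^*)^\delta\le M(T+p)$, we have $e^*=O_P(T^{1/\delta})$. Also $\lambda=\sqrt{(\log T)/n}\le\sqrt{d_T\log T}$. The rate conditions thus give

$$\lambda(1+e^*)\to_P0\ \text{ in case 1},\qquad \lambda(1+e^*)^2\to_P0\ \text{ in case 2}.$$

This verifies the first condition of Lemma A.2 in every application below.

(1). For each $j$, the sequence $\xi_t^j=C_{j,t}e_{t-j}$ is an m.d.s. for $\mathcal G_t=\mathcal F_{t-j}$, with $v_t\le d$. Lemma A.2 gives

$$[u]\le\Big(\sum_jb_j\Big)\max_j[\xi^j]=O_P\big(\sqrt{n\log T}\big),$$

which proves case 1.

(2). Since $\mu_t$ is bounded, the same argument covers $u_t\mu_{t+p}^\top$ and $\mu_tu_{t+p}^\top$. The rest of $y_t$ is $\sum_{j,k}b_jb_k\xi_t^{jk}$, where

$$\xi_t^{jk}=C_{j,t}\big\{e_{t-j}e_{t+p-k}^\top-E(e_{t-j}e_{t+p-k}^\top)\big\}C_{k,t+p}^\top .$$

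Put $l=\min(j,k-p)$ and $m=\max(j,k-p)$. By Assumption 2, $\xi^{jk}$ is an m.d.s. for $\mathcal G_t=\mathcal F_{t-l}$, and

$$v_t\le\kappa\quad\text{if }l=m,\qquad v_t\le d\,\|e_{t-m}\|^2\quad\text{if }l<m.$$

Hence $[v]\le n\kappa+d\,\big[\|e\|^2\big]$ for every pair $(j,k)$.

The single m.d.s. $\|\epsilon_t\|^2-d$ has conditional variances at most $\kappa$. Applying Lemma A.2 to it, and using $\lambda\to0$, we get

$$\big[\|e\|^2\big]\le dn+O_P\big(\sqrt{n\log T}\big)=O_P(n).$$

Lemma A.2 therefore applies to the $(T+p)^2$ sequences $\xi^{jk}$, and

$$\Big[\sum_{j,k}b_jb_k\xi^{jk}\Big]\le\Big(\sum_jb_j\Big)^2\max_{j,k}[\xi^{jk}]=O_P\big(\sqrt{n\log T}\big).$$

This proves (A.1) in case 2. Finally, the bracket in (2.2) is bounded uniformly for the weights in (2.3). ∎

**Proof of Theorem 3.1.** Put $\gamma_T=\sqrt{(\log T)/N}$, $c_T=h^2+\gamma_T$ and $r_T=h^2+N^{-1/2}$. Assumption 4 forces $\delta>4$ and, eventually, $N\ge T^{4/\delta}$. Thus $\log T$ grows more slowly than every positive power of $N$. As $hN^{-1/4}\le r_T$, it follows that $h\gamma_T+c_T^2=o(r_T)$.

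(1). We have $\widehat A-A=(G+U)\widehat\Sigma^{-1}$, where

$$G=\sum_tw_t\{A(\tau_t)-A(\tau)\}z_{t-1}z_{t-1}^\top,\qquad U=\sum_tw_t\eta_tz_{t-1}^\top.$$

The weights $w_t$ and $w_t\{A(\tau_t)-A(\tau)\}/h$ have bounded sums of norms and variation $O(1/N)$. Apply Theorem 2.1, with $d_T=1/N$, to the second moments of $(z_{t-1}^\top,\eta_t^\top)^\top$. Evaluate the means by Lemma A.3 and Riemann sums of mesh $1/N$. Uniformly on $[h,1-h]$, this gives $\widehat\Sigma=\Sigma+o_P(1)$, $U=O_P(\gamma_T)$ and

$$G=\int K(u)\{A(\tau+hu)-A(\tau)\}\Sigma(\tau+hu)\,du+O_P(h\gamma_T)=h^2\beta\Sigma+o_P(r_T),$$

where the last step is Taylor's formula. Part 1 follows.

(2). Let $\mathcal T=\{t:|\tau_t-\tau|\le h\}$ and $D_t=\widehat A(\tau_t)-A(\tau_t)$. By part 1, $\max_{t\in\mathcal T}\|D_t\|=O_P(c_T)$. Since $\widehat\eta_t=\eta_t-D_tz_{t-1}$,

$$\sum_tw_t(\widehat\eta_t\widehat\eta_t^\top-\eta_t\eta_t^\top)=-Q-Q^\top+O_P(c_T^2),\qquad Q=\sum_{t\in\mathcal T}w_tD_t\,z_{t-1}\eta_t^\top .$$

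We treat $W_t=w_tD_t$ as random weights. For each $s$, the sequence $(w_s(\tau_t))_{t\in\mathcal T}$ has variation $O(1/N)$, and it vanishes for all but $O(N)$ values of $s$. Hence $\widehat\Sigma(\tau_t)$ and $\sum_sw_s(\tau_t)x_sz_{s-1}^\top$ have bounded expected variation on $\mathcal T$. Since $\max_{t\in\mathcal T}\|\widehat\Sigma^{-1}(\tau_t)\|=O_P(1)$, inversion and multiplication give $\mathrm{TV}(D)=O_P(1)$. Consequently,

$$\sum_t\|W_t\|=O_P(c_T),\qquad \mathrm{TV}(W)=O_P(1/N).$$

By Remark 2.1, we may use (2.2) on $\mathcal T$ with $(\log N)^2/N$ in place of $d_T$. The rate condition holds because $\delta>4$. As $E(z_{t-1}\eta_t^\top)=0$, we obtain

$$\|Q\|=O_P\Big(\big\{c_T+(\log N)^{-2}\big\}\sqrt{(\log N)^3/N}\Big)=o_P(r_T).$$

Moreover, $E\|U\|^2=O(1/N)$, $\sum_tw_t=1+O(1/N)$, and $\sum_tw_t\Omega(\tau_t)=\Omega+\frac12h^2\tilde c_2\Omega''+o(r_T)$. Therefore

$$\begin{pmatrix}\mathrm{vec}(\widehat A-A-h^2\beta)\\ \mathrm{vech}(\widehat\Omega-\Omega-\frac12h^2\tilde c_2\Omega'')\end{pmatrix}=\sum_tw_t\zeta_t+o_P(h^2)+o_P(N^{-1/2}).$$

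It remains to check Lemma A.4 for $X_{T,t}=\sqrt N\,w_t\zeta_t$. Each entry of $E(\zeta_t\zeta_t^\top|\mathcal F_{t-1})$ is a linear combination of entries of $z_{t-1}z_{t-1}^\top$, with bounded deterministic coefficients. For any such coefficient $\alpha_t$, the process $(\alpha_tz_{t-1}^\top,z_{t-1}^\top)^\top$ satisfies Assumption 1. Theorem 2.1, with weights $Nw_t^2$, thus gives

$$N\sum_tw_t^2E(\zeta_t\zeta_t^\top|\mathcal F_{t-1})=N\sum_tw_t^2E(\zeta_t\zeta_t^\top)+o_P(1)\to_PV.$$

Next, $\|\zeta_t\|\le M(\|z_{t-1}\|^2+\|\epsilon_t\|^2)$. By Lemma A.3,

$$\sum_tE(\|X_{T,t}\|^{\delta/2}|\mathcal F_{t-1})\le MN^{1-\delta/4}\sum_tw_t\big\{\|z_{t-1}\|^\delta+E(\|\epsilon_t\|^\delta|\mathcal F_{t-1})\big\}=o_P(1).$$

Lemma A.4 now gives part 2, and also

$$N\sum_tw_t^2\zeta_t\zeta_t^\top\to_PV. \tag{A.2}$$

(3). Since $N\sum_tw_t^2\to\tilde v_0$, Lemma A.3 gives $V_{11}=\tilde v_0\Sigma^{-1}\otimes\Omega$. So $\widehat V_{11}$ is consistent. Removing the hats from the other two blocks changes them by

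$$o_P(1)\sum_tw_t(\|z_{t-1}\|^4+\|\epsilon_t\|^4)=o_P(1).$$

Now substitute $g_t=(g_t-Eg_t)+\mathrm{vech}\,\Omega(\tau_t)$. The terms quadratic in $\zeta_t$ converge to the required blocks by (A.2). The terms linear in $\zeta_t$ are martingale sums with variance $O(1/N)$. The deterministic terms cancel in the limit. ∎

## Appendix B: Proofs of the Preliminary Lemmas

**Proof of Lemma A.1.** Extend both sequences by zero beyond $T$, and split the dates into consecutive blocks of length $n$. In a block $I$, choose $s$ with $\|W_s\|\le n^{-1}\sum_{t\in I}\|W_t\|$. With all summation indices restricted to $I$,

$$\sum_tW_ty_t=W_s\sum_ty_t+\sum_{i\ge s}(W_{i+1}-W_i)\sum_{t>i}y_t-\sum_{i<s}(W_{i+1}-W_i)\sum_{t\le i}y_t.$$

Every sum of $y_t$ on the right has norm at most $[y]$. Take norms and add over the blocks. ∎

**Proof of Lemma A.2.** By passing to matrix entries and their negatives, it suffices to bound $\sum_{t\in I}\xi_t$ from above for real sequences. For each sequence and each interval $I$, put

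$$Z_{\xi,I}=\prod_{t\in I}\frac{1+\lambda\xi_t+\lambda^2\xi_t^2}{1+\lambda^2v_t}.$$

Each factor is positive and has conditional mean one, so $EZ_{\xi,I}=1$. There are $O(T^4)$ pairs $(\xi,I)$. By Markov's inequality, all the products are at most $T^5$ with probability $1-O(1/T)$.

With probability tending to one, we also have $|\lambda\xi_t|\le1$ for all $\xi$ and $t$. Recall that $e^u\le1+u+u^2$ for $|u|\le1$, and that $1+u\le e^u$. On both events,

$$\lambda\sum_{t\in I}\xi_t-\lambda^2\sum_{t\in I}v_t\le\log Z_{\xi,I}\le5\log T.$$

For $|I|\le n$, this yields

$$\sum_{t\in I}\xi_t\le\lambda\max_\xi[v]+\frac{5\log T}{\lambda}=O_P\big(\sqrt{n\log T}\big).\qquad ∎$$

**Proof of Lemma A.3.** (1). Let $\Phi(\tau)$ be the companion matrix of $A_1(\tau),\dots,A_p(\tau)$. By continuity, its spectral radius stays below some $\rho_0<1$ on $[0,1]$. Cauchy's formula on the circle of radius $\rho_0$ gives $\sup_\tau\|\Phi(\tau)^j\|\le M\rho_0^j$.

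Fix $k$ with $M\rho_0^k\le1/4$, and put $\Pi_{j,t}=\Phi(\tau_t)\cdots\Phi(\tau_{t-j+1})$, with $\Pi_{0,t}=I$. Since $\Pi_{k,t}=\Phi(\tau_t)^k+O(1/T)$, we have $\|\Pi_{k,t}\|\le1/2$ for large $T$. Hence $\|\Pi_{j,t}\|\le M\rho^j$ for some $\rho\in[\rho_0,1)$. With $J=(I_d,0,\dots,0)$, the causal solution is

$$(x_t^\top,\dots,x_{t-p+1}^\top)^\top=\sum_{j\ge0}\Pi_{j,t}J^\top\{a(\tau_{t-j})+\omega(\tau_{t-j})\epsilon_{t-j}\}. \tag{B.1}$$

Its mean is bounded and its coefficients decay geometrically, which proves part 1.

(2). In (B.1), replace every time argument by $\tau_{t+1}$, one factor at a time. The $j$th coefficients change by at most $M(j+1)^2\rho^j/T$. Summing over $j$ gives the approximation of the second moments. Termwise differentiation of the frozen series shows that $\Sigma$ is continuously differentiable.

For positive definiteness, suppose that $c^\top z_{t-1}=0$ almost surely in the frozen model. Take the conditional variance given $\mathcal F_{t-2}$. As $\Omega(\tau)$ is positive definite, the block of $c$ multiplying $x_{t-1}$ must vanish. Repeating this for the earlier lags leaves only the intercept, so $c=0$.

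(3). In (B.1), the innovations before date 1 contribute at most $M\sum_{i\ge0}\rho^i\|\epsilon_{-i}\|$ in norm. This bound is almost surely finite and does not depend on $t$ or $T$. The rest is bounded in $L^\delta$ by Minkowski's inequality. Since $\sum_tw_t=O(1)$, part 3 follows. ∎
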